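# What Does the Extra Dimension of a Poisson Flow Encode?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Poisson flow generative model (PFGM) turns a point on a hemisphere into a sample from a density $p$ on $\mathbb R^N$. We determine what the height of that point, equivalently the norm of the latent code, says about the sample when $N$ is large. For self-averaging data, the rank of the latent norm equals the rank of $\Delta p/p$ at the sample, up to a vanishing error. The flow thus computes the p-value of the score test for added Gaussian noise. With $D$ extra dimensions the error is $O(\sqrt{D/N}\log(eN/D))$. A Gaussian example shows that the condition $D=o(N)$ is necessary and that the logarithm cannot be removed. We also identify the rest of the code. For smooth strongly log-concave data and every $D\ge1$, the Poisson flow and the diffusion ODE decode the same latent direction to samples at mean distance $O(1)$, while the samples have norm of order $\sqrt N$.

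## 1 Introduction

Poisson flow generative models [1] place the data on a hyperplane as electric charge and generate samples by descending the field lines. Their prior differs from that of a diffusion model [3] in one conspicuous way. A Gaussian latent has an almost constant norm, whereas the norm of a PFGM latent ranges over orders of magnitude. Xu et al. [1] attribute the robustness of their sampler to this spread. They also clip the norm in their experiments, and vary it as a "temperature". This raises a question: *which property of the sample does the latent norm control?*

For radial data the answer is the distance to the center, and experience with diffusion models suggests the likelihood in general. We show that the answer is a different local statistic,
$$S=\frac{\Delta p}{p}=|\nabla\log p|^2+\Delta\log p .$$
Half of $S$ is the rate at which the log-density grows when Gaussian noise is added to the data. A sample with large $S$ therefore looks noisier than a typical one. Write $\sigma^2=\mathbb E_pS^2$, and let $\Phi$ be the standard normal distribution function. For the original PFGM, the latent $\xi$ and its sample $X_0$ satisfy
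$$\Phi\big(S(X_0)/\sigma\big)=2\Phi\big(-\sqrt N/|\xi|\big)+O_{L^1}\big(N^{-1/2}\log N\big).$$
The left side involves two derivatives of $p$ at one point, although the field line that produces it responds to all of the charge.

Theorem 1 proves this relation for the PFGM++ family [2] with $D=o(N)$ extra dimensions, without convexity assumptions. Theorem 2 shows that, for strongly log-concave data, the latent *direction* is essentially the diffusion latent, already at $D=1$. Theorem 3 finds the encoded statistic for Gaussian data when $D\gtrsim N$, and shows that Theorem 1 is sharp. Section 4 applies these results to truncation and scaling of the norm.

## 2 Background and Related works

**Gaussian smoothing.** Throughout, $p=e^{-V}$ has mean zero and finite moments of all orders, and $V\in C^4$ has derivatives of polynomial growth. No bound depends on these qualitative conditions. Let $Y\sim p$ and $W\sim\mathcal N(0,I_N)$ be independent, and put $R^2=\mathbb E|Y|^2$. The variable $Y_t=Y+\sqrt t\,W$ has density $p_t$ and score $s_t=\nabla\log p_t$. We write $\mathbb E_t$ and $\|\cdot\|_t$ for the mean and the $L^2$ norm under $p_t$. The diffusion ODE is $\dot x=-\frac12s_t(x)$. Its decoder $\mathcal K$ sends $\lim_{t\to\infty}x_t/\sqrt t$ to $x_0$ [3, 4].

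**Poisson flow.** Fix a real $D\ge1$; the model of [1] is $D=1$. Parametrized by the height $z>0$, the field lines solve [1, 2]
$$z\frac{dx}{dz}=x-\hat y(x,z),\qquad \hat y(x,z)=\frac{\mathbb E\big[Y(|x-Y|^2+z^2)^{-(N+D)/2}\big]}{\mathbb E\big[(|x-Y|^2+z^2)^{-(N+D)/2}\big]}.\tag{1}$$
The *latent* of a field line $(X_z)$ is $\xi=\lim_{z\to\infty}X_z/z$, and its *sample* is $\mathcal P(\xi)=X_0$. Under the prior, $\xi$ has the law of $W/\chi_D$, with density proportional to $(1+|\xi|^2)^{-(N+D)/2}$. Then $X_0\sim p$ (Lemma 1). For $D=1$, this prior is the central projection of the uniform law on the hemisphere.

We split the latent into its direction $\omega=\xi/|\xi|$ and the *rank* $U$ of its norm, meaning the distribution function of $|\xi|$ evaluated at $|\xi|$. These are independent, and $U$ is uniform on $[0,1]$.

**Poisson flow and diffusion.** PFGM++ converges to diffusion as $D\to\infty$ with $N$ fixed, and [2] gives $D\gg N$ as the regime where the kernels are close. Shlenskii et al. [5] establish a duality between field matching and flow matching. We compare individual samples of the two models, uniformly in $N$ and $D$.

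**Latent norms.** The quality of diffusion samples deteriorates when the latent norm is atypical [6]. Closest to our question, Karczewski et al. [7] give a condition under which scaling a Gaussian latent changes the likelihood monotonically. They also use the approximate normality of $\Delta p_t/p_t$ to design a guidance method. We know of no earlier identification of the statistic encoded by the Poisson latent.

**Noise-blind models.** In high dimension, the noise level can often be read from a single noisy point [8–11]. Kadkhodaie et al. [9] prove this under low intrinsic dimension, and Helbling et al. [11] use a squared norm as a "clock" for spiked covariances. We use such a clock away from the data. However, the rank $U$ is decided close to the data, where the noise level can no longer be resolved. There we borrow the idea of local asymptotic normality [12]. Bounding the mean drift of an approximate first integral is a device from averaging theory [13].

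## 3 The Latent Code of a Poisson Flow

We first describe the data distributions we treat (Section 3.1). We then identify the latent norm (Section 3.2) and direction (Section 3.3), and finally turn to large $D$ (Section 3.4). The letters $c,C$ denote positive constants that depend only on the parameter $L\ge1$ in the hypotheses.

### 3.1 Self-averaging data

We ask that four quantities fluctuate no more than sums of $N$ independent terms would.

**Definition.** The density $p$ is *$L$-self-averaging* if $R^2\le LN$ and the following holds for every $t\ge0$. Under $p_t$, each of
$$|x|^2,\qquad S,\qquad \Delta S,\qquad s_t\cdot\nabla S$$
has standard deviation at most $L(1+t)^L\sqrt N$, and $S-\mathbb E_tS$ obeys the same bound in $L^4$.

**Proposition 1.** *The following densities are $L$-self-averaging, with $L$ independent of $N$.*

*(a) Products $p=p_*^{\otimes N}$ of a fixed one-dimensional density that satisfies the conditions of Section 2.*

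*(b) Densities with Poincaré constant at most $M$ such that, everywhere,*
$$\|\nabla^2V\|_{\rm op}\le M,\qquad \|\nabla^3V[v]\|_{\rm HS}\le M|v|\ \text{ for all }v,\qquad \|\nabla^2\Delta V\|_{\rm op}\le M .$$

Part (a) allows multimodal coordinates. Part (b) allows interactions, and includes all Gaussians with spectrum in $[1/M,M]$. The proof is in Appendix A.5.

### 3.2 The norm is a rank

**Theorem 1.** *If $p$ is $L$-self-averaging and $1\le D\le N$, then*
$$\mathbb E\,\big|U-\Phi\big(S(X_0)/\sigma\big)\big|\le C\sqrt{D/N}\,\log(eN/D).$$

*Proof sketch.* At height $z$, the flow has the law of $Y_T$ with the random variance $T=z^2/\chi_D^2$. Far from the data, $(|x|^2-R^2)/N$ measures $T$, and its ratio to $z^2$ is almost conserved. Close to the data, $S/\sigma$ behaves like a Gaussian observation of $T$. The flow then reduces to one dimension, where trajectories cannot cross and ranks are conserved. We glue these two first integrals and bound their total drift. The formal proof is in Appendix A.2. ∎

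Since $S/2=\partial_t\log p_t|_{t=0}$, the number $1-\Phi(S/\sigma)$ is the asymptotic p-value of the score test of $t=0$ against $t>0$. By Theorem 1, this p-value is approximately $1-U$.

The statistic $S$ can be nearly unrelated to the likelihood. For Gaussian data with covariance eigenvalues $\lambda_i$, in the eigenbasis,
$$S=\sum_i\frac1{\lambda_i}\Big(\frac{x_i^2}{\lambda_i}-1\Big),$$
so $S$ is dominated by the weakest modes. If a fraction $\epsilon$ of the eigenvalues equal $\epsilon$ and the rest equal $1$, its correlation with $-\log p$ is at most $2\sqrt\epsilon$.

### 3.3 The direction is the diffusion latent

**Theorem 2.** *If $L^{-1}I\preceq\nabla^2V\preceq LI$, then for every $N$ and every $D\ge1$,*
$$\mathbb E\,\big|\mathcal P(\xi)-\mathcal K(\sqrt N\,\omega)\big|\le C .$$

*Proof sketch.* Apply the diffusion encoder to $x$ at the noise level read from $|x|^2$. This vector-valued function has bounded total drift along (1). See Appendix A.3. ∎

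The two samples thus differ by $O(N^{-1/2})$ per coordinate. This order is optimal: for $p=\mathcal N(0,I)$, the left side is $\mathbb E\big||Y|-\sqrt N\big|\to\pi^{-1/2}$.

### 3.4 Large augmented dimension

Let $p=\mathcal N(0,\operatorname{diag}\lambda)$ and $a_i(t)=t/(\lambda_i+t)$. Define $w:[0,\infty]\to\mathbb R^N$ by
$$w'=-\frac{w\cdot a'}{D+|a|^2}\,a,\qquad w(\infty)=(1,\dots,1).\tag{2}$$

**Theorem 3.** *(a) If $\lambda_i\in[1/L,L]$, $D\ge N/L$ and $N\ge C$, then*
$$\mathbb E\,\Big|D|\xi|^2-N-\sum_iw_i(0)\Big(\frac{X_{0,i}^2}{\lambda_i}-1\Big)\Big|\le C,\qquad \max_i|w_i(0)-1|\le e^{N/D}-1 .$$

*(b) Let half of the $\lambda_i$ equal $1$ and half equal $2$. Let $N\to\infty$ with $D/N\to\kappa\in(0,\infty]$. Then $(\Phi^{-1}(U),S(X_0)/\sigma)$ converges in law to a pair of jointly Gaussian standard variables with correlation $\cos\Theta$, where*
$$\Theta=\int_0^\infty\frac{(1+\varrho^2/\kappa)^{-1/2}}{(1+t)^2+(2+t)^2}\,dt,\qquad \varrho(t)^2=\frac{t^2}{2(1+t)^2}+\frac{t^2}{2(2+t)^2}.$$
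*The left side of Theorem 1 has a limit of at least $\Theta/2\pi>0$. For finite $\kappa$, we have $\Theta\ge\frac1{13}\sqrt\kappa\,\operatorname{arsinh}(\kappa^{-1/2})$.*

Part (b) matches the rate of Theorem 1 as $\kappa\to0$, including the logarithm. Part (a) shows that the norm encodes the likelihood when $D\gg N$. For Gaussian data, increasing $D$ therefore turns the encoded statistic from $\Delta p/p$ into $-\log p$, and the change happens at $D\asymp N$. The proof is in Appendix A.4.

## 4 Generative Modeling with a Modified Latent Norm

**Corollary 1.** *(a) In the setting of Theorem 1, let $\varepsilon$ be its right side and let $3\sqrt\varepsilon<u<1$. The law of $X_0$ given $U\le u$ is within total variation $3\sqrt\varepsilon/u$ of $p$ conditioned on $\{S\le\sigma\Phi^{-1}(u)\}$.*

*(b) In the setting of Theorem 2, the law of $X_0$ given $U\le u$ is within $C/u$ of $p$ in the Wasserstein distance $W_1$. Moreover, for $b\ge1$,*
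$$\mathbb E|\mathcal P(b\xi)-\mathcal P(\xi)|\le C(1+b^D),\qquad \mathbb E|\mathcal K(bW)-\mathcal K(W)|\ge c(b-1)\sqrt N .$$

*Proof.* (a) For any $r>0$, the symmetric difference of $\{U\le u\}$ and $\{\Phi(S(X_0)/\sigma)\le u\}$ has probability at most $2r+\varepsilon/r$. Optimize over $r$ and divide by $u$.

(b) Conditioning on $U\le u$ multiplies the latent density by at most $1/u$, and scaling by $b$ multiplies it by at most $b^D$. Neither changes the law of $\omega$. Apply Theorem 2 twice and use the triangle inequality. The last bound holds because $\mathcal K$ is bi-Lipschitz, by (11) below. ∎

**Truncation.** Rejecting large latents keeps the fraction $u$ of the data that looks least noisy. This is a large change in total variation, but it moves each coordinate by only $O(N^{-1/2})$ for fixed $u$. For scale, the clipping thresholds of [1] have prior ranks $u\approx0.46$ on CIFAR-10, $0.27$ on CelebA and $0.14$ on LSUN.

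**Robustness.** Doubling the latent moves a PFGM sample by $O(1)$ and a diffusion sample by order $\sqrt N$. For exact fields, this proves a form of the tolerance to norm errors proposed in [1].

## 5 Conclusion

For smooth strongly log-concave data that are self-averaging, the PFGM latent has two readable parts. Its direction is the direction of the diffusion latent, and its norm is the rank of the sample in a test for added noise. The second statement needs only self-averaging. It holds for $D=o(N)$ extra dimensions and can fail beyond that range.

# Appendix

## A Proofs

Theorems 1 and 2 are trivial for bounded $N$, so we assume $N\ge C$.

### A.1 The flow and its mixing variable

Let $T=z^2/\chi_D^2$ be independent of $(Y,W)$, with density $k_z$. Let $q_z=\int k_z(t)p_t\,dt$ be the density of $Y_T$. The kernel in (1) is proportional to the density of $\sqrt T\,W$. Hence $\hat y=\mathbb E[Y\mid Y_T=x]$, and Tweedie's formula gives
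$$q_z\,(x-\hat y)=-\int_0^\infty k_z(t)\,t\,p_t\,s_t\,dt.\tag{3}$$

**Lemma 1.** *Each $\xi$ determines a unique solution of (1) on $(0,\infty)$. Under the prior, $X_z\sim q_z$, and $X_z$ converges almost surely as $z\to0$ to a limit $X_0\sim p$.*

*Proof.* The kernel decreases in $|x-Y|$, so $|x-\hat y|\le\mathbb E|x-Y|$ and solutions are global. In the variables $x/z$ and $1/z$, the equation reads $d(x/z)/d(1/z)=\hat y$. Its right side is smooth up to $1/z=0$, which gives the first claim.

The curve $Y+zW/\chi_D$ has law $q_z$ and conditional velocity $(x-\hat y)/z$. So $q_z$ solves the continuity equation of (1), and $X_1\sim q_1$ implies $X_z\sim q_z$. Since $\mathbb E|\hat y|\le\mathbb E|Y|$, the ratio $X_z/z$ converges almost surely, and its limit has the prior law. Finally,
$$\mathbb E\frac{|X_z-\hat y|}{1+|X_z|}\le\mathbb E\min\{\sqrt T|W|,\,1+|Y|\}=O(\sqrt z)$$
by $\min(a,b)\le\sqrt{ab}$. Thus $\int_0^1|dX_z|/(1+|X_z|)<\infty$ almost surely, and $X_z$ converges. ∎

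Put $\mathcal DF=z\partial_zF+(x-\hat y)\cdot\nabla F$ and $\langle f\rangle=\int_0^\infty\frac{dz}z\int|f|\,q_z\,dx$. Whenever the limits exist, Lemma 1 gives
$$\mathbb E\,\big|\lim_{z\to\infty}F(X_z,z)-\lim_{z\to0}F(X_z,z)\big|\le\langle\mathcal DF\rangle.\tag{4}$$

Let $h$ and $H$ be the density and the distribution function of $-\log\chi_D^2$, so that $k_z(t)=h(\log(t/z^2))/t$. The difference of two independent copies has density
$$h_2(v)=\frac{(2\cosh(v/2))^{-D}}{B(D/2,D/2)},$$
which is even and decreasing in $|v|$. Stirling's formula and $\operatorname{Var}\log\chi^2_D\le C/D$ give
$$h\le C\sqrt D,\qquad h_2(v)\le C\sqrt D\,e^{-|v|/2},\qquad \int|v|\,h_2(v)\,dv\le C/\sqrt D .$$
The height integrates out exactly:
$$\int k_z(t)\frac{dz}z=\frac1{2t},\qquad J(t,t'):=\int k_z(t)k_z(t')\frac{dz}z=\frac{h_2(\log(t'/t))}{2tt'}.\tag{5}$$

Define the clock $\vartheta(x)=(|x|^2-R^2)/N$. If $R^2\le CN$ and $\operatorname{Var}|Y|^2\le CN$, then expanding $Y_t$ gives
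$$\|\vartheta-t\|_t\le\frac{C(1+t)}{\sqrt N},\qquad \|R^2-Y_t\cdot Y\|_2\le C\sqrt{N(1+t)},\qquad \Big\|\frac{Y_t\cdot\sqrt tW}N-t\Big\|_2\le C\sqrt{\frac{t(1+t)}N}.\tag{6}$$
A Gaussian gives the most mass to a ball when the ball is centered (Anderson's inequality). Hence, for fixed $M,k$ and large $N$,
$$\mathbb P(|Y_t|^2\le MN)\le(eM/t)^{N/2},\qquad \mathbb E|Y_t|^{-2k}\le C_k(Nt)^{-k}.\tag{7}$$

### A.2 Formal Proof of Theorem 1

Set $\delta=\sqrt{D/N}$, $m(t)=\mathbb E_tS$ and $S_t=\Delta p_t/p_t=\mathbb E[S(Y)\mid Y_t=\cdot\,]$. We first show that $S$ is almost sufficient for small noise levels.

**Lemma 2.** *We have $c\sqrt N\le\sigma\le C\sqrt N$, $m(0)=0$, $m'(0)=\sigma^2/2$ and $|m'(t)|+|m''(t)|\le CN(1+t)^L$. For $t\le1$,*
$$\|S-m(t)-S_t\|_t\le Ct\sqrt N .$$

*Proof.* The upper bound on $\sigma$ is assumed. The lower bound follows from $2N=\int|x|^2\Delta p=\operatorname{Cov}(S,|Y|^2)$. The heat equation and integration by parts give
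$$2m'=\mathbb E_t[S_tS]=\mathbb E_t\Delta S=-\mathbb E_t[s_t\cdot\nabla S],\qquad 4m''=\mathbb E_t[S_t\Delta S].$$
Since $\mathbb E_tS_t=0$ and $\|S_t\|_t\le\sigma$, the claims on $m$ follow.

For $f\in C_c^\infty$ and $u\le t$, let $f_u(x)=\mathbb Ef(x+\sqrt{t-u}\,W)$. Then $\|f_u\|_u\le\|f\|_t$, and
$$\frac d{du}\mathbb E_u[(S-m(u))f_u]=-\mathbb E_u\Big[f_u\big(\tfrac12\Delta S+s_u\cdot\nabla S+m'(u)\big)\Big].$$
The inner bracket has mean zero, so its norm is at most $C\sqrt N$. Integrate over $[0,t]$ and use $\mathbb E_0[Sf_0]=\mathbb E_t[S_tf]$. ∎

**Notation.** Choose $t_0\in(0,1]$, depending only on $L$, such that $\sigma^2/4\le m'\le\sigma^2$ on $[0,t_0]$. Let $\mu=m/\sigma$ on this interval, and extend it affinely to a $C^1$ function on $\mathbb R$. Then $\mu'\asymp\sqrt N$, and $t\mu'(t)$ is $C\sqrt N$-Lipschitz on $[0,\infty)$. With $\phi=\Phi'$, define the following functions of $x$:
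$$\ell_t=\frac S\sigma-\mu(t),\qquad \phi_t=\phi(\ell_t),\qquad b_t=-\frac{s_t\cdot\nabla S}{2\sigma}-\mu'(t),\qquad e_t=\partial_t\log\frac{p_t}{\phi_t}=\frac{S_t}2-\mu'(t)\ell_t .$$
Let $A=\{\vartheta\le t_0/2\}$ and $\nu_t=\mathbb P(Y_t\in A)$.

**Lemma 3.** *For $t\le t_0$,*
$$\|\ell_t\|_t+\|b_t\|_t\le C,\qquad\|e_t\|_t\le Ct\sqrt N.\tag{8}$$
*For larger $t$,*
$$\int_{t_0}^\infty\Big(\nu_t^{1/2}+\mathbb E_t[1_A|b_t|]+\frac1N\mathbb E_t\big[1_A|e_t|(1+|\ell_t|)\big]\Big)dt\le\frac C{\sqrt N}.\tag{9}$$

*Proof.* For $t\le t_0$, both $\ell_t$ and $b_t$ are centered, so self-averaging bounds them. Also
$$e_t=\tfrac12(S_t-S+m(t))+(\mu'(0)-\mu'(t))\ell_t,$$
and Lemma 2 applies.

For $t\ge t_0$, (6) and (7) give $\nu_t\le\min\{C/N,(C/t)^{N/2}\}$. Hence $\int_{t_0}^\infty(1+t)^k\nu_t^{1/2}dt\le C_k/\sqrt N$ for each fixed $k$ and large $N$.

By Lemma 2, the means of $\ell_t$ and $b_t$ are at most $C(1+t)^C\sqrt N$ in absolute value. Their centered parts are at most $C(1+t)^C$, in $L^4$ and $L^2$ respectively. Moreover, $S_t/\sigma$ is bounded in $L^4$. By Cauchy–Schwarz,
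$$\mathbb E_t[1_A|b_t|]\le C(1+t)^C(\nu_t^{1/2}+\sqrt N\nu_t),$$
$$\mathbb E_t[1_A|e_t|(1+|\ell_t|)]\le C(1+t)^C\sqrt N(\nu_t^{1/2}+N\nu_t).$$
Now use $\sqrt N\nu_t\le C\nu_t^{1/2}$. ∎

**The first integral.** Define
$$F_1=\int_0^\infty k_z(t')\,\Phi(\ell_{t'})\,dt',\qquad F_2=H\big(\log(\vartheta/z^2)\big),\qquad F=\eta(\vartheta)F_1+(1-\eta(\vartheta))F_2 .$$
Here $\eta$ is a smooth function with values in $[0,1]$, equal to $1$ below $t_0/4$ and to $0$ above $t_0/2$. With $A'=\{\vartheta\ge t_0/4\}$,
$$|\mathcal DF|\le1_A|\mathcal DF_1|+1_{A'}|\mathcal DF_2|+C\,1_{A\cap A'}|\mathcal D\vartheta|\,|F_1-F_2| .$$
We bound these three terms in turn, and then evaluate the endpoints.

**Step 1: near the data.** Differentiating $F_1=\mathbb E\,\Phi(S/\sigma-\mu(z^2/\chi_D^2))$ and using (3) gives
$$q_z\mathcal DF_1=2\iint k_z(t)k_z(t')\,p_t\phi_{t'}\big[\,tb_t+\big(t\mu'(t)-t'\mu'(t')\big)\big]\,dt\,dt'.$$
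The integrals converge absolutely. Let $I_1$ and $I_2$ be the contributions of the two summands to $\langle1_A\mathcal DF_1\rangle$.

By (5),
$$I_1\le\int_0^\infty\mathbb E_t[1_A|b_t|\Lambda_t]\,dt,\qquad \Lambda_t=\int_0^\infty h_2(\log(t'/t))\,\phi_{t'}\frac{dt'}{t'}\le1 .$$
The range $t'\ge t/2$ contributes at most $C\delta/t$ to $\Lambda_t$, because $\int\phi_{t'}dt'\le C/\sqrt N$. For $t'<t/2$ we have $\ell_{t'}-\ell_t\ge ct\sqrt N$, so $\phi_{t'}\le C(1+|\ell_t|)/(t\sqrt N)$. Thus $\|\Lambda_t\|_t\le C\min(1,\delta/t)$ for $t\le t_0$. Lemma 3 gives $I_1\le C\delta\log(e/\delta)$.

The second summand is antisymmetric in $(t,t')$. We may therefore restrict to $t<t'$ and replace $p_t\phi_{t'}$ by
$$p_t\phi_{t'}-p_{t'}\phi_t=-\int_t^{t'}p_u\,e_u\,\frac{\phi_t\phi_{t'}}{\phi_u}\,du .$$
Put $\alpha=\mu(u)-\mu(t)$ and $\beta=\mu(t')-\mu(u)$. Then
$$\frac{\phi_t\phi_{t'}}{\phi_u}=\phi(\ell_u+\alpha-\beta)e^{-\alpha\beta},\qquad|t\mu'(t)-t'\mu'(t')|\le C(\alpha+\beta).$$
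Consequently $I_2\le C\int_0^\infty\mathbb E_u[1_A|e_u|\Gamma_u]\,du$, where
$$\Gamma_u=\int_0^u\!\!\int_u^\infty J(t,t')\,Q\,dt'\,dt,\qquad Q=(\alpha+\beta)\,\phi(\ell_u+\alpha-\beta)\,e^{-\alpha\beta}.$$
The function $Q$ has two properties:
$$Q\le C(1+|\ell_u|)e^{-\alpha\beta/2},\qquad \int_0^\infty\!\!\int_0^\infty Q\,d\alpha\,d\beta=1 .$$
The first follows from $\alpha+\beta\le|\alpha-\beta|+2\sqrt{\alpha\beta}$. The second follows from the substitution $(\alpha,\beta)\mapsto(\beta-\alpha,\alpha\beta)$, whose Jacobian is $\alpha+\beta$. They yield three estimates.

- Since $\iint_{t<u<t'}J=\frac12\int_0^\infty vh_2(v)\,dv$, we have $\Gamma_u\le C(1+|\ell_u|)/\sqrt D$.
- On $t\ge u/2$, we have $J\le C\sqrt D/u^2$ and $dt\,dt'\le C\,d\alpha\,d\beta/N$. This range contributes at most $C\sqrt D/(Nu^2)$.
- On $t<u/2$, we have $\alpha\ge cu\sqrt N$, so $\int Q\,dt'\le C(1+|\ell_u|)/(Nu)$. Also $J\le h_2(\log(u/t))/(2tu)$. This range contributes at most $C(1+|\ell_u|)/(Nu^2)$.

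Together they give
$$\Gamma_u\le C(1+|\ell_u|)\,D^{-1/2}\min(1,\delta^2/u^2).$$
By (8) and (9),
$$I_2\le C\int_0^{t_0}\min(u/\delta,\delta/u)\,du+C\delta\le C\delta\log(e/\delta).$$

**Step 2: far from the data.** A direct calculation gives
$$\mathcal DF_2=2h(\log(\vartheta/z^2))\,\frac{R^2-x\cdot\hat y}{N\vartheta}.$$
By Jensen's inequality and (5), with $\vartheta=\vartheta(Y_t)$,
$$\langle1_{A'}\mathcal DF_2\rangle\le\int_0^\infty\mathbb E\Big[1_{A'}\frac{h_2(\log(\vartheta/t))}{\vartheta}\,\frac{|R^2-Y_t\cdot Y|}N\Big]\frac{dt}t .$$
For $t\le1$, the first fraction is at most $C\sqrt{Dt}$. For $t\ge1$, it is at most $C\sqrt{D/(t\vartheta)}\le C\sqrt{DN/t}\,/|Y_t|$, because $|x|^2\le CN\vartheta$ on $A'$. By (6) and (7), the expectation is at most $C\delta\min(t^{1/2},t^{-1/2})$. This term is therefore at most $C\delta$.

**Step 3: the overlap.** For a standard Gaussian $Z$,
$$F_1=\mathbb E_Z\,H\big(\log(\mu^{-1}(S/\sigma-Z)/z^2)\big),$$
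where $H(\log r)=0$ for $r\le0$. On $A'$, the bound on $h$ gives, for every real $r$,
$$|H(\log(r/z^2))-H(\log(\vartheta/z^2))|\le C\sqrt D\,|r-\vartheta| .$$
So on $A'$, for any $t$,
$$\sup_z|F_1-F_2|\le C\delta(1+|\ell_t|)+C\sqrt D\,|\vartheta-t| .$$
For $t\le t_0$, the right side has $L^2(p_t)$ norm at most $C\delta$. For $t>t_0$, we use $|F_1-F_2|\le1$ instead. Since $\mathcal D\vartheta=\frac2N\mathbb E[Y_T\cdot\sqrt TW\mid Y_T=x]$, equations (5), (6) and (9) bound this term by
$$C\delta\int_0^{t_0}t^{-1/2}dt+C\int_{t_0}^\infty\nu_t^{1/2}dt\le C\delta .$$

**Step 4: the endpoints.** As $z\to0$, $F(X_z,z)$ converges. Its limit is $\Phi(S(X_0)/\sigma)$ unless $X_0\in A'$, which has probability at most $C/N$.

As $z\to\infty$, the limit is $H(\log(|\xi|^2/N))$. On the other hand, $U$ is the mean of $H(\log(|\xi|^2/\chi_N^2))$ over an independent $\chi_N^2$. The two differ by at most $C\sqrt D\,\mathbb E|\log(\chi_N^2/N)|\le C\delta$.

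Inequality (4) now proves the theorem. For $D=1$, $H(\log(|\xi|^2/N))=2\Phi(-\sqrt N/|\xi|)$, which gives the formula in Section 1. ∎

### A.3 Proof of Theorem 2

**Estimates for the diffusion ODE.** We use two standard facts [14]. A density whose potential has Hessian at least $aI$ has Poincaré constant at most $1/a$. If the Hessian is at most $bI$, its covariance is at least $I/b$.

Applied to $p$, the first fact gives the hypotheses of (6) and the bounds $\mathbb E|Y|^{2k}\le C_kN^k$. Applied to the law of $Y$ given $Y_t=x$, the two facts give Poincaré constant at most $Lt/(L+t)$ and
$$(L+t)^{-1}I\preceq-\nabla s_t\preceq(L^{-1}+t)^{-1}I .$$

Let $d_t=x+ts_t=\mathbb E[Y\mid Y_t=x]$, and recall that $s_t=-\mathbb E[\nabla V(Y)\mid Y_t=x]$. The $t$-derivative of $\mathbb E[f(Y)\mid Y_t=x]$ is the conditional covariance of $f(Y)$ with $|x-Y|^2/(2t^2)$. Also $\mathbb E[|x-Y|^2\mid Y_t=x]\le t^2|s_t|^2+Nt$. The Poincaré inequality and $\mathbb E_ts_t=0$ therefore give
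$$|s_t|\le C\frac{|x|+\sqrt{N(1+t)}}{1+t},\qquad |\partial_ts_t|+|\partial_td_t|\le C\frac{|s_t|+\sqrt{N/t}}{1+t}.\tag{10}$$

Let $g_t(x)=\lim_{u\to\infty}x_u/\sqrt u$, where $x_u$ solves the diffusion ODE with $x_t=x$. The map $d_u$ is $L/u$-Lipschitz and has mean zero under $p_u$. Hence, for $u\ge1$,
$$\Big|\frac d{du}\frac{x_u}{\sqrt u}\Big|=\frac{|d_u(x_u)|}{2u^{3/2}}\le\frac C{u^2}\Big(\frac{|x_u|}{\sqrt u}+\sqrt N\Big).$$
So the limit exists, and $g_t(\sqrt t\,v)\to v$ locally uniformly as $t\to\infty$. Grönwall's inequality gives
$$(L+t)^{-1/2}|x-x'|\le|g_t(x)-g_t(x')|\le(L^{-1}+t)^{-1/2}|x-x'|,\qquad \mathcal K=g_0^{-1}.\tag{11}$$

**The first integral.** Put $\tau=\max(\vartheta,0)$ and $F(x)=g_{\tau(x)}(x)$. Since $g$ is constant along diffusion trajectories, the speed of $F$ along a curve $x$ is at most $C(1+\tau)^{-1/2}|\dot x+\frac12\dot\tau s_\tau|$. By (3) and (5),
$$\langle\mathcal DF\rangle\le C\int_0^\infty\mathbb E_t\big[(1+\tau)^{-1/2}|r_t|\big]dt,\qquad r_t=s_t+1_{\{\vartheta>0\}}\frac{x\cdot s_t}N\,s_\tau .$$

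On $\{\vartheta\le0\}$ we have $|r_t|\le C\sqrt N$. By (6) and (7), $\int_0^\infty\mathbb P(\vartheta(Y_t)\le0)\,dt\le C/\sqrt N$. This region thus contributes at most $C$.

For the other region, let $\Omega$ be the larger of $(1+\tau)/(1+t)$ and its reciprocal. Since $1+\tau\asymp1+|x|^2/N$, the moment bounds on $Y$ and (7) show that every fixed moment of $\Omega$ under $p_t$ is bounded, uniformly in $t$. For $u$ between $t$ and $\tau$, (10) gives
$$|s_u|\le C\Omega^C\sqrt{\frac N{1+t}},\qquad |\partial_us_u|+|\partial_ud_u|\le\frac{C\Omega^C\sqrt N}{(1+t)\sqrt u}.$$
Now $|\int_t^\tau u^{-1/2}du|\le2|\tau-t|/\sqrt t$, so (6) implies
$$\mathbb E_t\big[\Omega\,(|s_\tau-s_t|+|d_\tau-d_t|)\big]\le C/\sqrt t .$$

On $\{\vartheta>0\}$ there are two exact identities:
$$r_t=s_t-s_\tau+\Big(1+\frac{x\cdot s_t}N\Big)s_\tau,\qquad t\,r_t=d_t-d_\tau+\frac{x\cdot d_t-R^2}N\,s_\tau .$$
For $t\le1$, use the first. By (6) and Jensen's inequality, $\|1+x\cdot s_t/N\|_t\le C/\sqrt{Nt}$, so the integrand is at most $Ct^{-1/2}$. For $t\ge1$, use the second. Here $\|x\cdot d_t-R^2\|_t\le C\sqrt{Nt}$ and $(1+\tau)^{-1/2}\le\Omega t^{-1/2}$, so the integrand is at most $Ct^{-3/2}$. Therefore $\langle\mathcal DF\rangle\le C$.

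**The endpoints.** As $z\to\infty$, $X_z/\sqrt{\tau(X_z)}\to\sqrt N\omega$, and hence $F(X_z)\to\sqrt N\omega$. At $z=0$,
$$|F(X_0)-g_0(X_0)|\le C\int_0^\tau|s_u(X_0)|\,du\le C\tau\,(|X_0|+\sqrt N),$$
which has mean at most $C$ by (6). So (4) gives $\mathbb E|g_0(X_0)-\sqrt N\omega|\le C$, and (11) finishes the proof. ∎

### A.4 Proof of Theorem 3

**Part (a).** We have $0\le a_i\le1$ and $\int_0^\infty\sum_ia_i'\,dt=N$. Grönwall's inequality applied to (2) gives $\max_i|w_i(t)-1|\le e^{N/D}-1$ for all $t$.

Set $t=z^2/D$, and let a dot denote $t\,d/dt$. Define
$$u_i=\frac{x_i^2}{\lambda_i+t},\qquad F=\sum_iw_i(t)(u_i-1).$$
The endpoint values of $F$ are the two quantities compared in (a). Since $(x-\hat y)_i=x_i\,\mathbb E[a_i(T)\mid x]$,
$$\tfrac12\mathcal DF=\dot w\cdot(u-\mathbf1)+\mathbb E\Big[\sum_iw_iu_i\big(a_i(T)-a_i(t)\big)\,\Big|\,x\Big].$$

Write $T=te^\zeta$ and $x_i=\sqrt{\lambda_i+T}\,G_i$, where the $G_i$ are standard Gaussians independent of $\zeta$. For fixed $k$ and large $N$, we have $\|\zeta\|_k\le C_k/\sqrt N$ and $\|e^{|\zeta|}\|_k\le C_k$. With $a_i=a_i(t)$ and $\gamma=\min(t,1/t)$,
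$$u_i=G_i^2\big(1+a_i(e^\zeta-1)\big),\qquad \dot a_i\le C\gamma,\qquad |a_i(T)-a_i-\dot a_i\zeta|\le C\gamma\zeta^2e^{|\zeta|}.$$
It follows that
$$\sum_iw_iu_i(a_i(T)-a_i)=(w\cdot\dot a)\,\zeta+O_{L^1}(\gamma).$$

The $\zeta$-derivative of the joint log-density of $(x,\zeta)$ has conditional mean zero given $x$. Twice this derivative equals
$$D(e^{-\zeta}-1)+\sum_ia_i(T)(G_i^2-1)=-D\zeta+\sum_ia_i(G_i^2-1)+O_{L^1}(1).$$
Moreover, $a\cdot(u-\mathbf1)=\sum_ia_i(G_i^2-1)+|a|^2\zeta+O_{L^1}(1)$. Combining the two,
$$\mathbb E[\zeta\mid x]=\frac{a\cdot(u-\mathbf1)}{D+|a|^2}+O_{L^1}(1/N).$$
By (2), the leading terms of $\mathcal DF$ cancel. Since $|w\cdot\dot a|\le CN\gamma$, we obtain $\mathbb E|\mathcal DF|\le C\gamma$. As $\int\gamma\,dt/t=2$, inequality (4) proves (a).

**Part (b).** The vectors $a$ and $w$ are constant on each of the two blocks. We view them in $\mathbb R^2$, with the inner product of $\mathbb R^N$ divided by $N$. Then $a$ has length $\varrho\le t$ and polar angle $\psi=\arctan\frac{1+t}{2+t}$, with
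$$\psi'=\frac1{(1+t)^2+(2+t)^2}.$$
Let $w_\parallel$ and $w_\perp$ be the components of $w$ along and across $a$, and put $f=(1+\varrho^2N/D)^{-1/2}$. Equation (2) becomes
$$(w_\parallel/f)'=f\psi'\,w_\perp,\qquad w_\perp'=-f\psi'\,(w_\parallel/f).$$
This is a rotation through the total angle $\int_0^\infty f\psi'\,dt$, which tends to $\Theta$. At $t=\infty$, $w_\perp=0$. At $t=0$, $f=1$ and $a$ has limiting direction $(1/\lambda_i)_i$. So the angle between $w(0)$ and the coefficient vector of $S$ tends to $\Theta$.

By (a) and the central limit theorem, the standardized versions of $D|\xi|^2-N$ and $S(X_0)$ are asymptotically jointly Gaussian with correlation $\cos\Theta$. The first of them differs from $\Phi^{-1}(U)$ by $o(1)$ in probability.

For such a Gaussian pair $(Z_1,Z_2)$, the mean of $|\Phi(Z_1)-\Phi(Z_2)|$ is the probability that an independent standard Gaussian lies between $Z_1$ and $Z_2$. This probability is
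$$\frac1\pi\arccos\frac{1+\cos\Theta}2\ge\frac\Theta{2\pi}.$$
Finally, $\Theta\ge\frac1{13}\int_0^1(1+t^2/\kappa)^{-1/2}dt=\frac1{13}\sqrt\kappa\operatorname{arsinh}(\kappa^{-1/2})$. ∎

### A.5 Proof of Proposition 1

**(a)** Each of the four functions is a sum of $N$ independent, identically distributed terms. Their moments grow at most polynomially in $t$, because the derivatives of $V$ have polynomial growth and $s_t=-\mathbb E[\nabla V(Y)\mid Y_t]$. The claim follows by expanding the second and fourth moments.

**(b)** Constants here depend on $M$. The pair $(Y,W)$ satisfies a Poincaré inequality. Applying it to squares also gives $\|f-\mathbb Ef\|_4\le C\|\nabla f\|_4$. In particular, $R^2\le MN$ and $\mathbb E|Y_t|^4\le CN^2(1+t)^2$.

Write $\rho=|x|+\sqrt N$. Since $\mathbb E\nabla V(Y)=0$, we have $|\nabla V|\le C\rho$. Taking the trace of $\nabla^3V[v]$ gives $|\nabla\Delta V|\le M\sqrt N$. Now
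$$\nabla S=2\nabla^2V\,\nabla V-\nabla\Delta V,\qquad \nabla^2S=2(\nabla^2V)^2+2\nabla^3V[\nabla V]-\nabla^2\Delta V,$$
so $|\nabla S|+\|\nabla^2S\|_{\rm HS}\le C\rho$. This proves the bounds for $|x|^2$ and $S$.

Let $\mathcal L_t=\Delta+s_t\cdot\nabla$. We have $-\nabla s_t\preceq\mathbb E[\nabla^2V(Y)\mid Y_t]\preceq MI$. The integrated Bochner formula [14] therefore gives
$$\|\mathcal L_tf\|_t^2\le\mathbb E_t\|\nabla^2f\|_{\rm HS}^2+M\,\mathbb E_t|\nabla f|^2 .$$
By approximation, this holds for all $C^2$ functions whose derivatives have polynomial growth. Thus $\mathcal L_tS$ and $\mathcal L_t\Delta V$ have norm at most $C\sqrt{N(1+t)}$. Next, evaluated at $Y_t$,
$$\Delta S=2\|\nabla^2V\|_{\rm HS}^2+2\nabla V\cdot\nabla\Delta V-\mathcal L_t\Delta V-\mathbb E\big[\nabla V(Y)\cdot\nabla\Delta V(Y_t)\mid Y_t\big].$$
Consider the first two terms and the expression inside the conditional expectation as functions of $(Y,W)$. Each has a gradient of $L^2$ norm at most $C(1+t)\sqrt N$. The Poincaré inequality then bounds the standard deviation of $\Delta S$. Finally, $s_t\cdot\nabla S=\mathcal L_tS-\Delta S$. ∎

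## B Limitations and Future Directions

Our results concern the exact field of a smooth population density. They do not cover trained networks or empirical measures, and we do not claim that image data are self-averaging.

Some concentration hypothesis is needed in Theorem 1. For an equal mixture of $\mathcal N(0,I)$ and $\mathcal N(0,2I)$, symmetry makes $U$ the rank of $|X_0|$. It then identifies the component, while $S$ takes both signs within each component.

The bounds are averages over the latent. They cover rejection of large norms, but not clipping to one exact radius. Sharpness of the logarithm is proved when $N\to\infty$ first and $D/N\to0$ afterwards. The optimal rate at $D=1$ remains open, as does a version of Theorem 3 for non-Gaussian data.
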